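# Penalty Logic and Symmetric Networks of Bounded Hidden Pathwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

This article identifies a class of symmetric networks that is exactly as concise as penalty logic, up to polynomial factors. The *width* of a network is the pathwidth of the graph formed by its hidden units; connections to visible units are unrestricted. Every penalty logic formula is shown to be strongly equivalent to a quadratic network of polynomial size and width at most 3, with no spurious local minima when the visible units are clamped. Conversely, for each fixed $k$, every network of width $k$ is strongly equivalent to a formula of polynomial length, whatever its real weights may be. Width 2 does not suffice unless the nonuniform classes $TC^0$ and $NC^1$ coincide. The main tool is a logarithmic-depth circuit for min-plus products of matrices of fixed dimension with entries written in binary.

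## 1. Introduction

Knowledge can be written as weighted rules, or it can be stored in the weights of a network. The two forms are interchangeable in practice only if a short description in either one yields a short description in the other.

Pinkas proved that penalty logic and symmetric networks describe the same rankings of truth assignments [Pinkas 91, Theorems 3 and 4]. His translation from logic to networks has linear size and introduces hidden units. His translation back starts by eliminating the hidden units, which may take exponential space even if there is only one of them. The linear bound stated for this second translation is therefore established only for networks without hidden units, and section 5 shows that it fails in general. Yet quadratic networks without hidden units cannot express most formulas.

We would like one class of networks that is rich enough to hold every formula and simple enough to be described by formulas. I obtain such a class by bounding the pathwidth of the hidden part, called here the width. The results are these:

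1. Every formula has a strongly equivalent quadratic network of polynomial size and width at most 3. Each visible state has exactly one stable hidden state.
2. For every fixed width, every network has a strongly equivalent formula of polynomial length. The weights may be arbitrary reals and the connections may have any order.
3. The constant 3 is optimal unless $TC^0=NC^1$ (nonuniformly).
4. Without a bound on the width, formulas may need nearly quadratic length, and no polynomial bound holds unless NP is contained in nonuniform $NC^1$.

Most of the work lies in the second result. Dynamic programming by repeated halving gives formulas of length $N^{O(\log N)}$ for a network of size $N$. To reach polynomial length, I replace the logarithmically many rounds by a number of rounds that depends only on the width.

Section 2 fixes the definitions, and section 3 solves the underlying shortest path problem. Section 4 proves the equivalence and section 5 its limits. Earlier work is discussed in section 6.

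## 2. Penalty logic and energy functions

### 2.1. Ranking functions

DEFINITION **2.1** A *penalty logic formula* (PLOFF) over $n\ge1$ atoms is a finite set $\psi=\{\langle\rho_i,\varphi_i\rangle\}$. Each *penalty* $\rho_i$ is a positive real, and each *assumption* $\varphi_i$ is a propositional formula built with negation and binary connectives. Its ranking is
$$Vrank_\psi(\vec x)=\sum_{i:\ \vec x\not\models\varphi_i}\rho_i .$$
Its *length* $|\psi|$ is $n$ plus the number of symbols in the assumptions. If a construction produces an assumption twice, the penalties are added.

DEFINITION **2.2** A *network* is an energy function $E(\vec x,\vec y)=\sum_{j=1}^m w_jM_j(\vec x,\vec y)$ of 0/1 visible units $x_1,\dots,x_n$ and hidden units $y_1,\dots,y_h$. Each $M_j$ is a product of distinct units and each $w_j$ is a nonzero real. Additive constants are ignored. The *size* is $n+h+m$. The network is *quadratic* if no term has more than two factors. Its ranking is
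$$Erank_E(\vec x)=\min_{\vec y}E(\vec x,\vec y).$$
A hidden state is *stable* for $\vec x$ if no flip of one hidden unit lowers the energy.

As in [Pinkas 91], two representations are *strongly equivalent* if their rankings differ by a constant.

### 2.2. The width of a network

DEFINITION **2.3** Two hidden units are *neighbors* if they occur in a common term. A network has *width* at most $k$ if its hidden units can be ordered so that, for every $t$, at most $k$ of $y_1,\dots,y_t$ have a neighbor among $y_{t+1},\dots,y_h$.

This number equals the pathwidth of the graph of neighbors [Kinnersley 92].

EXAMPLE **2.1** A restricted Boltzmann machine has width 0. A chain of hidden units has width 1, and a hidden grid with $k$ rows has width at most $k$. In each case every hidden unit may be connected to every visible unit.

### 2.3. Circuits and integer weights

All circuit classes below are nonuniform. $NC^1$ refers to circuits of fan-in two, polynomial size and logarithmic depth. $TC^0$ refers to circuits of polynomial size and constant depth with negations and unbounded fan-in AND, OR and majority gates. I use four known facts.

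- **(F1)** Sums, comparisons and minima of polynomially many binary integers are in $TC^0$, and $TC^0\subseteq NC^1$ [Vollmer 99].
- **(F2)** A family of Boolean functions is in $NC^1$ iff it has formulas of polynomial length [Spira 71].
- **(F3)** For fixed $\ell$, the product of a sequence of permutations of $\ell$ points is in $NC^1$. For $\ell\le4$ the group is solvable, and the product is in $TC^0$ [Barrington 89], [Barrington, Thérien 88].
- **(F4)** For every formula $\varphi$ of length $L$ there is a sequence of $L^{O(1)}$ triples $(X,\alpha,\beta)$, with $X$ an atom and $\alpha,\beta\in S_5$, having the following property. Apply, in order, $\alpha$ when $X=0$ and $\beta$ when $X=1$. The product is the identity if $\varphi$ holds, and is $(1\,2\,3\,4\,5)$ otherwise [Barrington 89].

Real weights are handled by a standard argument [Muroga et al. 61].

**Lemma 1** *For every $w\in\mathbb R^m$ there is $\hat w\in\mathbb Z^m$, with all $|\hat w_j|\le m!$, such that $v\cdot\hat w$ and $v\cdot w$ have the same sign for all $v\in\{-1,0,1\}^m$.*

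Proof: For these $v$, impose $v\cdot\xi\ge1$ when $v\cdot w>0$, and $v\cdot\xi=0$ when $v\cdot w=0$. The resulting polyhedron contains a multiple of $w$. It contains no line, since every coordinate is bounded on at least one side. It therefore has a vertex, which solves $m$ independent equations with coefficients and right sides in $\{-1,0,1\}$. Multiply the vertex by the absolute value of the determinant and apply Cramer's rule. □

Write $\hat E$ for the network $E$ with the weights $\hat w$. Then $\hat E$ and $E$ order the states $(\vec x,\vec y)$ in the same way, ties included.

## 3. Shortest paths in narrow graphs

Consider a graph with layers $V_0,\dots,V_T$ of $\ell$ vertices each. All $\ell^2$ arcs from each layer to the next are present, and their costs are nonnegative $b$-bit integers. We want the distances $d(u,v)$ from $V_0$ to $V_T$. Equivalently, we want the min-plus product of $T$ matrices of dimension $\ell$.

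First we remove ties. Number the arcs $e=0,\dots,A-1$ and replace the cost $c(e)$ by $2^Ac(e)+2^e$. Distinct sets of arcs now have distinct total costs. The original distances are recovered by dropping the last $A$ bits.

### 3.1. Tracks and switches

The unique cheapest path between two vertices is called a *geodesic*. Subpaths of geodesics are geodesics, so two geodesics that meet in two layers coincide between those layers.

DEFINITION **3.1** A geodesic *crosses* the interval $[s,t]$, where $s<t$, if it runs from $V_s$ to $V_t$. The interval is *full* if every vertex of $V_s,\dots,V_t$ lies on a geodesic that crosses it.

Every subinterval of a full interval is full.

DEFINITION **3.2** Take the cheapest perfect matching between each two consecutive layers. These matchings form $\ell$ disjoint paths, the *tracks*. An arc that lies on no track is a *switch*.

The tracks are chosen locally. The next lemma says that in a full interval they nevertheless almost determine the geodesics.

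**Lemma 2** *A geodesic that crosses a full interval contains at most $K=(\ell^4+1)\,\ell!$ switches.*

Proof: Consider the $\ell^2$ crossing geodesics. Call a step between consecutive layers *critical* if some two of them meet in exactly one of its two layers. The layers in which a given pair meets are consecutive, so each pair causes at most two critical steps. Hence at most $\ell^4$ steps are critical, and the remaining steps form at most $\ell^4+1$ runs.

Within a run, any two crossing geodesics coincide or are disjoint. By fullness they form exactly $\ell$ disjoint paths, which cover all the layers of the run. Label the vertices of each layer by these paths. The paths then use the identity matching at every step, while the cheapest matching at step $j$ is some permutation $\sigma_j$.

Suppose that $\sigma_j$ differs from the identity at $\ell!$ steps $j_1<\dots<j_{\ell!}$ of the run. Two of the $\ell!+1$ prefix products of these permutations are equal. Therefore some nonempty block $\sigma_{j_q}\circ\dots\circ\sigma_{j_p}$ equals the identity.

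Use the cheapest matchings at the steps $j_p,\dots,j_q$, and the identity elsewhere. We obtain $\ell$ paths across the run, with the same pairs of endpoints as before and strictly smaller total cost. This is impossible, because the old paths were geodesics.

Thus a crossing geodesic has fewer than $\ell!$ switches in each run. Counting the critical steps as well gives at most $\ell^4+(\ell^4+1)(\ell!-1)\le K$. □

### 3.2. Making the graph narrower

Full intervals can now be handled by enumeration. An interval that is not full contains a vertex that may be deleted. The following proof finds enough such vertices to pass from $\ell$ to $\ell-1$ in a single round.

**Theorem 1** *For fixed $\ell$, the distances from $V_0$ to $V_T$ are computable in $NC^1$, with size and depth measured against the input length $\ell^2Tb$. For $\ell\le4$ they are computable in $TC^0$.*

Proof: We use induction on $\ell$. For $\ell=1$ the task is an iterated sum. For $\ell\ge2$, remove ties and proceed as follows.

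1. *Follow the tracks.* Compute the cheapest matchings and all their prefix products. Relabel each layer so that the tracks join equal labels, undoing the relabeling at the end. The paths with at most $K$ switches now form a fixed family of polynomial size.

   For $u\in V_i$ and $v\in V_j$ with $i<j$, let $U(u,v)$ be the least cost of such a path from $u$ to $v$.

2. *Test the estimates.* Call $[s,t]$ *solved* if $U(u,v)=d(u,v)$ whenever $u\in V_i$, $v\in V_j$ and $s\le i<j\le t$. Single steps are solved. By induction on $j-i$, an interval is solved iff
$$U(u,v)=\min_{z\in V_{j-1}}\big(U(u,z)+c(z,v)\big)$$
for all such pairs with $j\ge i+2$. Test this for all intervals in parallel. By Lemma 2, applied to its subintervals, every full interval is solved.

3. *Join solved pieces.* A *dyadic* interval is a subinterval of $[0,T]$ of the form $[a2^r,(a+1)2^r]$, with integers $a,r\ge0$. Every interval is a fixed concatenation of at most $2\log_2T+2$ dyadic intervals. Call an interval *clean* if all dyadic intervals inside it are solved.

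   To find the distances across a clean interval, try every choice of one vertex at each junction of its pieces, add the values of $U$, and take the minimum. There are at most $\ell^{\,2\log_2T+2}$ choices, which is polynomial in $T$. If $[0,T]$ is clean, we are finished.

4. *Find useless vertices.* Otherwise let $J_1,\dots,J_p$ be the inclusion-minimal unsolved dyadic intervals, from left to right. No two of them share a step. Since $J_i$ is unsolved it is not full, so some vertex $z_i$ in it lies on no geodesic crossing it. The layer $t_i$ of $z_i$ is interior to $J_i$, because each vertex of an end layer is an endpoint of a crossing geodesic.

   Such a vertex can be found. By minimality, every proper subinterval of $J_i$ is clean. We therefore know $d(u,z)$ and $d(z,v)$ for $u,v$ at the two ends of $J_i$ and $z$ in its interior. The geodesic from $u$ to $v$ visits $z$ iff $z$ minimizes $d(u,z)+d(z,v)$ in its layer. Choose the first interior vertex for which this fails for all $u,v$.

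   No geodesic crossing $[0,T]$ visits $z_i$, since its portion in $J_i$ is a geodesic crossing $J_i$.

5. *Recurse.* Put $t_0=0$ and $t_{p+1}=T$. No interval $[t_i,t_{i+1}]$ contains any $J_j$, because $t_j$ is interior to $J_j$. Every unsolved dyadic interval contains some $J_j$. Hence each $[t_i,t_{i+1}]$ is clean, and its distances are known from step 3. For $u\in V_0$ and $v\in V_T$, step 4 gives
$$d(u,v)=\min_{v_i\in V_{t_i}\setminus\{z_i\}}\Big(d(u,v_1)+\sum_{i=1}^{p-1}d(v_i,v_{i+1})+d(v_p,v)\Big).$$
Minimizing the middle sum for given $v_1,v_p$ is our original problem with $\ell-1$ vertices per layer. (For $p=1$ the sum is empty.) List the $t_i$ in order by counting. Apply the circuit for $\ell-1$ once for each possible value of $p$, and select the relevant answer.

The new instance has polynomial length. Apart from the recursive call and the prefix products of step 1, the procedure has a constant number of stages. Each stage consists of polynomially many parallel sums, comparisons and selections, and so is in $TC^0$ by (F1). The recursion has $\ell$ levels, and (F3) gives both assertions. □

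## 4. The equivalence between penalty logic and networks of bounded width

### 4.1. Representing penalty logic in width 3

The plan is to run the program of (F4) on three one-bit registers. Every operation must be enforced by a quadratic constraint, and there is no room for an auxiliary unit.

DEFINITION **4.1** An *instruction* replaces one of the registers $R_1,R_2,R_3$, say $R$, by $R+uv$ or by $R-uv$. Here $u$ and $v$ are literals of the other registers or of the atoms. The instruction is *legal* in a state if its result is 0 or 1.

Write a state as the string $R_1R_2R_3$, a vertex of the cube. For adjacent vertices $p,q$ there is an instruction, the *slide* $p\to q$, that sends $p$ to $q$, is illegal at $q$, and fixes the other six states. Its literals are those of the two unchanged registers that are true at $p$.

Let $\Omega=\{0,1\}^3\setminus\{110,111\}$.

**Lemma 3** *Every permutation of $\Omega$ is performed by a sequence of slides that is legal from every starting state in $\Omega$.*

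Proof: Place a token on each vertex of $\Omega$. A slide into an empty vertex is legal for all tokens at once. The slides
$$100\to110\to111,\qquad101\to100,\qquad111\to101$$
exchange the tokens on $100$ and $101$. The slides
$$010\to110\to111,\quad011\to010,\quad001\to011,\quad000\to001,$$
$$100\to000,\quad101\to100,\quad111\to101$$
perform the cycle $(101\ \,100\ \,000\ \,001\ \,011\ \,010)$. A 6-cycle and a transposition of two of its consecutive points generate all permutations. □

Instructions are enforced with a variant of Rosenberg's product constraint [Rosenberg 75]:
$$G(\delta;u,v)=uv-2(u+v)\delta+3\delta^2 .$$
Its values are as follows.

| | $u+v=0$ | $u+v=1$ | $u+v=2$ |
|---|---|---|---|
| $\delta=-1$ | 3 | 5 | 8 |
| $\delta=0$ | 0 | 0 | 1 |
| $\delta=1$ | 3 | 1 | 0 |

Thus $G=0$ if $\delta=uv$, and $1\le G\le8$ otherwise.

**Theorem 2** *Every PLOFF $\psi$ is strongly equivalent to a quadratic network of size $|\psi|^{O(1)}$ and width at most 3, which has exactly one stable hidden state for each visible state.*

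Proof: We first construct a network for one assumption $\varphi$.

1. *Reading an atom.* Consider the instruction $R_3\leftarrow R_3+R_1X$, where $X$ is an atom. If $X=0$, it fixes every state. If $X=1$, it fixes the four states with $R_1=0$, sends $100$ to $101$, and is illegal at $101$.

   For distinct $i,j\in\Omega$, choose a permutation $\pi$ of $\Omega$ with $\pi(i)=100$ and $\pi(j)=101$. Using Lemma 3, perform $\pi$, then this instruction, then $\pi^{-1}$. Call the sequence $[i\to j]_X$. It is legal on $\Omega$ except when $X=1$ and the state is $j$. It sends $i$ to $j$ when $X=1$, and in all other legal cases it changes nothing.

2. *Conditional permutations.* Name the states of $\Omega$ by $1,\dots,6$, with $1=000$ and $2=001$. For distinct $i,j\le5$, consider
$$[i\to6]_X,\qquad[j\to i]_X,\qquad[6\to j]_X .$$
This is legal from the states $1,\dots,5$: when $X=1$, the first target is unoccupied, and each later target has just been vacated. It performs $(i\ j)$ if $X=1$ and the identity if $X=0$.

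   To perform a triple $(X,\alpha,\beta)$, apply $\alpha$ by Lemma 3 and then apply $\beta\alpha^{-1}$ by at most four conditional transpositions. By (F4) we obtain a program of polynomial length that is legal from $000$ for every $\vec x$. It ends in $000$ if $\varphi$ holds, and in $001$ otherwise.

3. *The energy.* Let the hidden units $y_1,y_2,y_3$ hold the initial registers, and put $G_t=y_t$ for $t\le3$. Give each instruction one new unit $y_t$ for its result. If $y_s$ held the old value of that register, put $G_t=G(\pm(y_t-y_s);u,v)$, with the sign of the instruction. Register literals are read from the units that currently hold those registers.

   Let $h$ be the number of hidden units, and let $y_{out}$ hold the final value of $R_3$. Define the quadratic function
$$E_\varphi=y_{out}+\sum_{t=1}^h10^{\,h+1-t}\,G_t .$$

Order the units by creation. After the creation of $y_t$, only the three current registers can occur in a later constraint. The width is therefore at most 3.

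The correct run makes every $G_t$ zero. Take any other hidden state, and let $y_t$ be its first incorrect unit. Then $G_t\ge1$. Flipping $y_t$ makes $G_t$ zero and leaves the earlier constraints unchanged. The remaining terms increase by at most
$$1+8\sum_{s>t}10^{\,h+1-s}<10^{\,h+1-t},$$
so the flip lowers the energy. The correct run is thus the only stable state and the only minimizer. Its energy is 0 if $\varphi$ holds and 1 otherwise.

Finally take $E=\sum_i\rho_iE_{\varphi_i}$, with disjoint sets of hidden units ordered one set after another. □

OBSERVATION **4.1**

1. The powers of 10 are needed only to exclude spurious stable states. If they are all replaced by 1, the ranking is unchanged: the correct run has energy at most 1, and every other state has energy at least 1.
2. A larger constant width gives nearly linear size. For each $\epsilon>0$, formulas of length $L$ have branching programs of length $O(L^{1+\epsilon})$ whose width depends only on $\epsilon$ [Cleve 91], [Bshouty et al. 95]. Compute each transition with a constant number of AND gates on literals, and give each gate a unit $z$ with the constraint $G(z;u,v)$. The argument above then gives size $O(|\psi|^{1+\epsilon})$ and width depending only on $\epsilon$.

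### 4.2. Representing networks of bounded width as formulas

Instead of eliminating the hidden units, we describe their optimal values.

**Lemma 4** *Fix $k$. For every network $E$ of size $N$ and width at most $k$, some function $\eta(\vec x)\in\arg\min_{\vec y}E(\vec x,\vec y)$ has circuits of fan-in two and depth $O(\log N)$. If $k\le2$, it also has majority circuits of constant depth and size polynomial in $N$.*

Proof: We may assume $h\ge1$. By Lemma 1 it suffices to minimize $\hat E$.

Order the hidden units as in Definition 2.3. Let $B_t$ consist of the units among $y_1,\dots,y_t$ that have a neighbor after $y_t$. Then $|B_t|\le k$, $B_0=B_h=\emptyset$, and $B_t\subseteq B_{t-1}\cup\{y_t\}$.

Let $\hat E_t$ be the sum of the terms of $\hat E$ whose last hidden unit is $y_t$. Its other hidden units lie in $B_{t-1}$. Put
$$F_t=2^h\big(\hat E_t+m\cdot m!\big)+2^{t-1}y_t\ \ge0 .$$
Since $\sum_t2^{t-1}y_t<2^h$, the minimizer of $\sum_tF_t$ also minimizes $\hat E(\vec x,\cdot)$. The last $h$ bits of the minimum value spell out that minimizer.

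Form a layered graph in which $V_t$ consists of the assignments to $B_t$, padded with dummy vertices to size $2^k$. The arc from $\alpha\in V_{t-1}$ to $\beta\in V_t$ costs the least value of $F_t$ over those $y_t$ for which $(\alpha,y_t)$ restricts to $\beta$. If there is no such $y_t$, or an endpoint is a dummy, the arc is *forbidden*. It then receives a cost larger than every possible value of $\sum_tF_t$.

Each hidden state gives a path without forbidden arcs whose cost is at most its value of $\sum_tF_t$. Conversely, the minimizing choices of $y_t$ along such a path form a hidden state whose value equals the cost of the path. Hence the distance between the genuine vertices of $V_0$ and $V_h$ is $\min_{\vec y}\sum_tF_t$.

The arc costs have polynomially many bits, and they are $TC^0$ functions of $\vec x$ by (F1). Apply Theorem 1 with $\ell=2^k$. □

**Theorem 3** *Fix $k$. Every network of size $N$ and width at most $k$, of any order and with arbitrary real weights, is strongly equivalent to a PLOFF of length polynomial in $N$. The polynomial depends only on $k$, and the PLOFF has at most one assumption per term of the network.*

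Proof:

1. Unfold the circuits of Lemma 4 into formulas $\eta_1,\dots,\eta_h$ of polynomial length.
2. For each term $w_jM_j$, let $\chi_j$ be the conjunction of its visible atoms and of the formulas $\eta_t$ for its hidden units.
3. Following Pinkas's rule for single terms, include $\langle w_j,\neg\chi_j\rangle$ if $w_j>0$, and $\langle-w_j,\chi_j\rangle$ if $w_j<0$.

The penalties are the original real weights, taken in absolute value. Therefore
$$Vrank_\psi(\vec x)=E(\vec x,\eta(\vec x))-\sum_{w_j<0}w_j=Erank_E(\vec x)-\sum_{w_j<0}w_j .\qquad\square$$

EXAMPLE **4.1** Let $E=y(x_1+\dots+x_n-1)$. Eliminating $y$ gives $-\prod_i(1-x_i)$, whose expansion has $2^n-1$ nonconstant terms. Substituting $\eta=\neg x_1\wedge\dots\wedge\neg x_n$ for $y$ gives only $n+1$ assumptions.

### 4.3. The two directions together

**Theorem 4** *For a sequence of rankings $f_n:\{0,1\}^n\to\mathbb R$, taken up to additive constants, the following are equivalent:*

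1. *$f_n$ is represented by PLOFFs of polynomial length;*
2. *$f_n$ is represented by quadratic networks of polynomial size and width at most 3, with exactly one stable hidden state for each visible state;*
3. *$f_n$ is represented by networks of polynomial size and bounded width, of any order and with arbitrary real weights.*

Proof: Theorem 2 shows that 1 implies 2. Statement 2 is a special case of 3, and Theorem 3 shows that 3 implies 1. □

In particular, any fixed width can be reduced to 3 at polynomial cost.

## 5. Limits of the equivalence

### 5.1. Narrower networks

**Theorem 5** *Suppose every PLOFF is strongly equivalent to a network of polynomial size and width at most 2, of any order and with arbitrary real weights. Then $TC^0=NC^1$ (nonuniformly).*

Proof: By (F2), take a formula $\varphi$ of polynomial length for a function in $NC^1$. We may assume that it has a model $\vec x_0$. Let $E$ be the assumed network for $\{\langle1,\varphi\rangle\}$. Then $\varphi$ holds at $\vec x$ iff $Erank_E(\vec x)\le Erank_E(\vec x_0)$. By Lemma 1 this is equivalent to
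$$\hat E(\vec x,\eta(\vec x))\le\hat E(\vec x_0,\eta(\vec x_0)).$$
The right side is a constant. The left side is computable in $TC^0$ by Lemma 4 and (F1). □

### 5.2. Unrestricted networks

**Theorem 6**

1. *There are quadratic networks of arbitrarily large size $N$ for which every strongly equivalent PLOFF has length $\Omega(N^2/\log^5N)$.*
2. *If all quadratic networks have strongly equivalent PLOFFs of polynomial length, then NP is contained in nonuniform $NC^1$.*

Proof: A circuit of AND and NOT gates yields a network of proportional size. Give each AND gate a hidden unit $z$ and the constraint $G(z;u,v)$, and add the literal saying that the output is false. The ranking is 0 on accepted inputs and 1 on the others. If some inputs are made hidden, the ranking is 0 when some setting of them is accepted, and 1 otherwise.

For part 1 we use the method of [Nechiporuk 66]. Let $q\ge2$ be a power of two. Take $q$ blocks of $2\log_2q$ atoms, and accept when the blocks are pairwise distinct. Sorting the blocks [Batcher 68] and comparing adjacent ones gives a network of size $N=O(q\log^3q)$.

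Let $\psi$ be strongly equivalent to this network, and suppose the atoms of one block occur $L$ times in $\psi$. Fix all other blocks. An assumption with $r\ge1$ of these occurrences reduces to $r-1$ binary connectives joined by at most $2r-1$ paths, each computing one of four unary functions. An assumption with no occurrence becomes a constant. Thus at most $16^L$ restricted rankings arise, up to additive constants.

On the other hand, the restricted ranking can be the indicator of any set of $q-1$ among the $q^2$ block values. No two of these indicators differ by a constant. Hence $16^L\ge\binom{q^2}{q-1}\ge q^{q-1}$. Summing over the blocks gives $|\psi|=\Omega(q^2\log q)$, which proves part 1.

For part 2, take the verifier of an NP language at a given input length, and make its witness hidden. If there is an accepted input $\vec x_0$, membership is equivalent to $Vrank_\psi(\vec x)\le Vrank_\psi(\vec x_0)$. Replace the penalties by the integers of Lemma 1. For $\psi$ of polynomial length, this test is in $NC^1$ by (F1) and (F2). □

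## 6. Related work and discussion

### 6.1. Connectionist approaches

Penalty logic, strong equivalence and the existence of translations in both directions are due to [Pinkas 91]. His forward translation is smaller than the one given here, but it guarantees neither bounded width nor the absence of spurious hidden minima.

Later work on quadratization bounds the *number* of hidden units [Anthony et al. 17], [Boros et al. 20]. Tran and Garcez compile penalty logic into restricted Boltzmann machines through a disjunctive normal form, which may be exponentially long [Tran, Garcez 21]. Lower bounds for such machines, under bounds on the weights, appear in [Martens et al. 13]. Theorem 5 is conditional, but it allows arbitrary weights and reaches width 2.

The closest recent work is [Reinhart, De les Coves 26]. It shows that Boltzmann machines with two hidden layers already have maximal power for efficient representation, and it separates them from shallow models under complexity assumptions. Part 2 of Theorem 6 is an argument of the same kind. Theorem 4 determines exactly an intermediate level, that of bounded width, and shows that it coincides with penalty logic.

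### 6.2. Circuits and automata

Theorem 2 rests on Barrington's theorem. What is added is its realization in three registers by quadratic constraints. Lemma 3 is a small sliding puzzle of the kind studied in [Wilson 74]. Geometrically decreasing weights are a familiar way of making local search follow a computation [Schäffer, Yannakakis 91].

For structures given with a decomposition of bounded width, [Elberfeld et al. 12] place monadic second-order decision problems in $NC^1$ and counting problems in $\#NC^1$. Those results do not give Boolean formulas for optimization with binary weights. The circuit complexity of min-plus automata is studied in [Allender et al. 17] and [Allender, Mertz 19]. The former shows that a more general evaluation problem, for min-plus circuits of bounded width, is P-complete.

I know of no earlier proof of Theorem 1 for binary costs. Its induction is in the spirit of factorization forests [Simon 90]. The contrast between min-plus matrices governed by an optimal permutation and matrices of lower rank also appears in work on semigroup identities [Izhakian, Merlet 18].

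## 7. Conclusions

Up to polynomial factors, penalty logic is the language of symmetric networks whose hidden units have bounded pathwidth. Within this class, neither higher-order connections nor a width above 3 adds any power, and no assumption on the weights is needed. Lowering the width to 2 loses power unless $TC^0=NC^1$.

The exponent obtained in Theorem 3 grows rapidly with the width, and I have not tried to optimize it. The absence of spurious minima in Theorem 2 concerns clamped visible units only. I leave open whether Theorem 3, with arbitrary real weights, extends from bounded pathwidth to bounded treewidth.
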